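\documentclass{amsart}
\usepackage{amsmath}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}

\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title[A short proof of Ekeland's duality]{A short proof of Ekeland's duality
for functions of the cofactors of a matrix.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ekeland showed that certain functions of the cofactors of a $3\times3$ matrix
have a Legendre transform which is again a function of the cofactors. We prove
this by reading off the leading coefficient of a classical identity along a
line. The same argument works for matrices of every size.
\end{abstract}
\maketitle

\section{Introduction}

Let $F(x)=\Phi(\cof x)$ be a function of the cofactors of an $N\times N$ matrix
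$x$. In general $F$ is not convex and $F'$ is not injective, so there is no
reason for its Legendre transform $F^{L}$ to be single-valued. The main result
of Ekeland's paper \cite[Proposition 5]{Ek} concerns the case $N=3$. It states
that if $\Phi$ is homogeneous of degree $\alpha$, if the matrix $\Phi'$ has rank
one, and if the value of $\alpha\Phi\Phi'$ determines that of $\Phi$, then
$F^{L}$ exists and is given by:
\[
F^{L}(y)=\Psi(\cof y),\qquad
\Psi\bigl(\alpha\Phi(\Delta)\Phi'(\Delta)\bigr)=(2\alpha-1)\Phi(\Delta).
\]
In particular, the area spanned by two vectors of $\R^{3}$ is self-dual. The
proof in \cite{Ek} writes out the entries of $y=F'(x)$, expands a cofactor of
$y$ into thirty-two monomials, and regroups them with the help of the rank
condition. The extension to larger $N$ is conjectured there.

We give a proof with no such expansion, valid for all $N$. The point is that the
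cofactor map sends the line through $x$ with direction $\Phi'(\cof x)$ to the
line through $\cof x$ with direction $F'(x)$. Applying the cofactor map once
more brings us back to the first line, up to a scalar factor, and the result
follows by comparing leading coefficients.

The two facts we use are classical, and are proved below. One is that minors are
affine along rank-one lines, which is familiar in nonlinear elasticity (see
\cite{Ba}). The other is the formula for $\cof\cof x$. Polarizing that formula
is a standard device in the theory of cubic Jordan algebras (see \cite{Mc}), and
for $N=3$ the identity of Lemma \ref{key} is a special case of one obtained in
this way. The polarized cofactor is also known in mechanics as the tensor cross
product \cite{BGO}. Our contribution is to notice that Ekeland's result, in any
dimension, follows at once from these two facts.

Section 2 contains the definition and the two facts. Section 3 recalls the
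companion result of \cite{Ek} on functions of the determinant. The main result
is proved in Section 4, which depends only on Section 2. A last section
discusses the differentiability of $F^{L}$.

\section{The Legendre transform and the cofactor map.}

Fix $N\geq2$. Let $M$ be the space of real $N\times N$ matrices, identified with
its dual by $\langle x,y\rangle=\sum x_{ij}y_{ij}$.

\begin{definition}\label{def}
Let $F$ be a $C^{1}$ function on an open set $\Omega\subset M$. A function
$F^{L}$, defined at least on $\Sigma=F'(\Omega)$, is a Legendre transform of $F$
if:
\[
F^{L}(y)=\langle x,y\rangle-F(x)\qquad
\text{whenever } x\in\Omega \text{ and } y=F'(x).
\]
\end{definition}

This is the property established in \cite{Ek}. The definition given there also
mentions regularity of $\Sigma$ and $F^{L}$, which we take up in Section 5.

We write $\cof x$ for the matrix of signed cofactors of $x$. It is the gradient
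of $\det$ at $x$, and its entries are homogeneous polynomials of degree $N-1$.
Working with unsigned minors instead would change the sign of every other row
and column. This preserves ranks and scalar products, and so does not affect
Proposition \ref{main}. Zeroth powers are always equal to $1$.

\begin{lemma}\label{cofcof}
For every $x\in M$:
\[
\det\cof x=(\det x)^{N-1},\qquad \cof\cof x=(\det x)^{N-2}\,x.
\]
\end{lemma}

\begin{proof}
By continuity we may take $x$ invertible. Cramer's rule
$\cof x=(\det x)(x^{T})^{-1}$ gives the first formula. The same rule, applied to
$\cof x$, then gives the second.
\end{proof}

\begin{lemma}\label{affine}
If $P\in M$ has rank at most one, every minor of $x+tP$ is an affine function of
$t\in\R$.
\end{lemma}

\begin{proof}
A minor is multilinear and alternating in its columns, and the columns of $P$
are multiples of one vector. So every term involving two of them vanishes.
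\end{proof}

\section{Functions of the determinant.}

The following is \cite[Proposition 1]{Ek}. Its proof there is already short, and
we give the same one for completeness.

\begin{proposition}\label{det}
Let $\Phi$ be $C^{1}$ on an open set $I\subset\R$. Suppose that
$h(t)=t^{N-1}\Phi'(t)^{N}$ is injective on $I$, with inverse $\psi$. Then
$F(x)=\Phi(\det x)$, defined for $\det x\in I$, has the Legendre transform:
\[
F^{L}(y)=Nt\,\Phi'(t)-\Phi(t),\qquad t=\psi(\det y),
\]
defined for $\det y\in h(I)$.
\end{proposition}

\begin{proof}
With $t=\det x$, we have $y=F'(x)=\Phi'(t)\cof x$. Hence
$\langle x,y\rangle=Nt\,\Phi'(t)$, and $\det y=h(t)$ by Lemma \ref{cofcof}.
\end{proof}

\subsection{Example 1}

Let $p\neq0,1$ and $1/p+1/q=1$. For $\Phi(t)=\frac{N}{p}|t|^{p/N}$ on
$\R\setminus\{0\}$ we find $h(t)=|t|^{p}/t$. This gives Ekeland's duality
between $\frac{N}{p}|\det x|^{p/N}$ and $\frac{N}{q}|\det y|^{q/N}$.

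\section{Functions of the $(N-1)$-cofactors.}

Let $\Phi$ be a $C^{1}$ function on an open cone $U\subset M$, which may be all
of $M$. We consider:
\[
F(x)=\Phi(\cof x),\qquad x\in\Omega=\{x\mid\cof x\in U\}.
\]

\begin{lemma}\label{key}
Let $x\in\Omega$, and put $\Delta=\cof x$, $P=\Phi'(\Delta)$ and $y=F'(x)$. If
$P$ has rank at most one, then:
\[
\cof y=\langle\Delta,P\rangle^{N-2}\,P.
\]
\end{lemma}

\begin{proof}
The derivative $H$ of $\cof$ at $x$ is the Hessian of $\det$, so it is
self-adjoint, and the chain rule gives $y=H^{*}P=HP$. By Lemma \ref{affine},
$\cof(x+tP)$ and $\det(x+tP)$ are equal to their first-order expansions in $t$:
\[
\cof(x+tP)=\Delta+ty,\qquad \det(x+tP)=\det x+t\langle\Delta,P\rangle.
\]
So Lemma \ref{cofcof}, applied to $x+tP$, reads:
\[
\cof(\Delta+ty)=\bigl(\det x+t\langle\Delta,P\rangle\bigr)^{N-2}(x+tP).
\]
The coefficient of $t^{N-1}$ is $\cof y$ on the left and
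$\langle\Delta,P\rangle^{N-2}P$ on the right.
\end{proof}

\begin{proposition}\label{main}
Suppose that $\Phi$ is positively homogeneous of degree $\alpha$, and that
$\Phi'$ has rank at most one on $U$. Put
$D(\Delta)=\bigl(\alpha\Phi(\Delta)\bigr)^{N-2}\Phi'(\Delta)$, and suppose that:
\begin{equation}\label{cond}
D(\Delta_{1})=D(\Delta_{2})\ \Longrightarrow\ \Phi(\Delta_{1})=\Phi(\Delta_{2}).
\end{equation}
Then $F$ has the Legendre transform $F^{L}(y)=\Psi(\cof y)$, where $\Psi$ is
defined on $D(U)$ by:
\[
\Psi\bigl(D(\Delta)\bigr)=\bigl((N-1)\alpha-1\bigr)\Phi(\Delta).
\]
\end{proposition}

\begin{proof}
Condition (\ref{cond}) makes $\Psi$ well defined. Take $x,\Delta,P,y$ as in
Lemma \ref{key}. Euler's identity for $\Phi$ gives
$\langle\Delta,P\rangle=\alpha\Phi(\Delta)$, so $\cof y=D(\Delta)$. Euler's
identity for $F$, which has degree $(N-1)\alpha$, then gives:
\[
\langle x,y\rangle-F(x)=\bigl((N-1)\alpha-1\bigr)\Phi(\Delta)=\Psi(\cof y).
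\qedhere
\]
\end{proof}

For $N=3$ we have $D=\alpha\Phi\Phi'$ and $\Psi(D)=(2\alpha-1)\Phi$, which is
\cite[Proposition 5]{Ek}. (The equality $D_{1}=D_{2}$ in the premise of
(\ref{cond}) is left implicit there.)

\subsection{Example 2}

Let $\|\cdot\|$ be a norm on $\R^{N}$ which is $C^{1}$ away from $0$, with dual
norm $\|\cdot\|_{*}$. Its gradient $\nu$ at any $w\neq0$ satisfies
$\|\nu\|_{*}=1$ and $\nu\cdot w=\|w\|$. Let $b$ be a Euclidean unit vector, let
$k=N-1$, and take $p,q$ as in Example 1. On the cone where $w=\Delta b\neq0$,
put $\Phi(\Delta)=\frac{k}{p}\|w\|^{p/k}$. Then:
\[
\Phi'(\Delta)=\|w\|^{p/k-1}\,\nu b^{T},\qquad D(\Delta)=\|w\|^{p-1}\,\nu b^{T}.
\]
So $\Phi'$ has rank one, and (\ref{cond}) holds because
$\|D(\Delta)b\|_{*}=\|w\|^{p-1}$. We obtain the dual pair:
\[
F(x)=\frac{k}{p}\bigl\|(\cof x)b\bigr\|^{p/k},\qquad
F^{L}(y)=\frac{k}{q}\bigl\|(\cof y)b\bigr\|_{*}^{q/k}.
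\]
The $\ell^{r}$ norms give functions of the kind studied in
\cite[Examples 4 and 5]{Ek}. For $N=3$, $p=2$ and $b=(0,0,1)^{T}$, denoting
columns by upper indices, the pair is:
\begin{equation}\label{area}
F(x)=\|x^{1}\times x^{2}\|,\qquad F^{L}(y)=\|y^{1}\times y^{2}\|_{*}.
\end{equation}
With the Euclidean norm, this is the self-duality of the area.

\subsection{Example 3}

The rank condition cannot be dropped. Take $N=3$ and $\Phi(\Delta)=\tr\Delta$,
which satisfies (\ref{cond}). Then:
\[
F(x)=\tfrac12\bigl((\tr x)^{2}-\tr(x^{2})\bigr),\qquad
y=F'(x)=(\tr x)\,\mathrm{Id}-x^{T}.
\]
Since $\tr y=2\tr x$, the map $F'$ is a linear bijection, and $F^{L}(y)=F(x)$.
For $x=\frac12\operatorname{diag}(-1,1,1)$ we get
$y=\operatorname{diag}(1,0,0)$, so that $\cof y=0$, and yet
$F^{L}(y)=-\frac14\neq F^{L}(0)$. Thus the Legendre transform of a function of
the cofactors need not be a function of the cofactors. This answers a question
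raised at the end of \cite[Section 2]{Ek}.

\section{A question of regularity.}

Definition 1 of \cite{Ek} also asks that $\Sigma$ be a submanifold and that
$F^{L}$ be $C^{1}$. In \cite[Proposition 5]{Ek} the first property is a
hypothesis, which we did not need, and the second is not examined. We check here
that the second does hold if the hypotheses are taken literally, with $\Phi'$ of
rank exactly one on all of $M$. We also treat the case of the determinant.

\begin{proposition}
\textup{(a)} In Proposition \ref{main}, if $N=3$, $U=M$ and $\Phi'(0)\neq0$,
then $F^{L}$ is the restriction of a polynomial.

\textup{(b)} In Proposition \ref{det}, the open set
$\{y\mid\det y\in h(I),\ \det y\neq0\}$ is contained in $\Sigma$, and $F^{L}$ is
$C^{1}$ on it.
\end{proposition}

\begin{proof}
(a) We have $\Phi'(t\Delta)=t^{\alpha-1}\Phi'(\Delta)$ for $t>0$. Taking
$\Delta=0$ gives $\alpha=1$, and letting $t\to0$ then shows that $\Phi'$ is a
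constant $P\neq0$. So $\cof y=\Phi(\Delta)P$, and
$F^{L}(y)=\langle P,\cof y\rangle/\langle P,P\rangle$.

(b) Put $r=\det y$, $t=\psi(r)$ and $s=t\Phi'(t)$, so that $s^{N}=tr\neq0$. The
matrix $x=s(y^{T})^{-1}$ satisfies $\det x=t$ and $F'(x)=y$. Since $h$ is
continuous and injective, $t$ is a continuous and locally monotone function of
$r$. Hence $s$ is continuous and locally of bounded variation. As Stieltjes
differentials, $N\,ds/s=dt/t+dr/r$ and $d\Phi(t)=s\,dt/t$. It follows that
$d(Ns-\Phi(t))=(s/r)\,dr$, so $Ns-\Phi(t)$ is a $C^{1}$ function of $r$.
\end{proof}

The condition $\det y\neq0$ is needed in (b): for $N=2$ and $\Phi(t)=t^{2}/2$
one finds $F^{L}(y)=\frac32|\det y|^{2/3}$.

The proof of (a) shows that the literal hypotheses force $\Phi$ to be linear. To
cover the area one has to allow a smaller cone $U$, as we did, and in that
generality $F^{L}$ need not be $C^{1}$, even if $\Sigma$ is a submanifold. To
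see this, consider (\ref{area}), for which
$F'(x)=(x^{2}\times\nu,\ \nu\times x^{1},\ 0)$. We claim that:
\[
\Sigma=\{y\mid y^{3}=0,\ y^{1}\times y^{2}\neq0\}.
\]
One inclusion follows from Example 2. Conversely, given such a $y$, let $w$
maximize $w\cdot(y^{1}\times y^{2})-\frac12\|w\|^{2}$, so that $w\neq0$ and
$\|w\|\nu=y^{1}\times y^{2}$. Put $x^{1}=y^{2}\times w/\|w\|$ and
$x^{2}=w\times y^{1}/\|w\|$. The formula for the double cross product gives
$x^{1}\times x^{2}=w$ and $F'(x)=y$, as claimed. Thus $\Sigma$ is a submanifold,
and $y\mapsto y^{1}\times y^{2}$ is a submersion of $\Sigma$ onto
$\R^{3}\setminus\{0\}$. So $F^{L}$ is $C^{1}$ exactly when $\|\cdot\|_{*}$ is
$C^{1}$ away from $0$. This holds for the $\ell^{r}$ norms with $1<r<\infty$,
and fails whenever the unit sphere of $\|\cdot\|$ contains a segment.

\end{document}
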